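\documentclass[runningheads]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Posterior Adaptation With Arbitrary Dependent Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A classifier is adapted to new priors by recovering its likelihoods and applying Bayes' Rule. When the model is imperfect and the new prior links the labels of different examples, this can be far worse than retraining. We prove that one likelihood model, learned once from independent examples, matches the best retrained model in a given family under \emph{every} joint prior on label sequences of \emph{every} length, up to $\varepsilon$ in log loss per label. The sample size is polynomial in the number of classes, $1/\varepsilon$, and the complexity of the family, which need not contain the truth. For classification error such a guarantee is impossible, but we prove one when an $\varepsilon$ fraction of the labels can be checked, with a sample size polynomial in the number of classes for each fixed $\varepsilon$. Finally, the log loss guarantee is attainable in polynomial time if and only if disjunctions are agnostically learnable in polynomial time.
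\end{abstract}

\section{Introduction}

Suppose a classifier trained under class priors $\pi_a$ reports posteriors $p(a|x)$. Its likelihoods are determined up to scale \cite{Davis} and are proportional to $p(a|x)/\pi_a$, so they can be combined with new priors before making a \emph{Maximum A Posteriori} (MAP) decision \cite{Davis,Saerens}. Write $g_a(x)$ for the recovered log-likelihoods.

In a changing environment, the new prior is rarely a fixed list of class frequencies. Frequencies drift, classes persist, and neighboring labels constrain each other. All of these are described by a joint prior $Q$ on the labels $y=(y_1,\dots,y_n)$ of the examples $x=(x_1,\dots,x_n)$, and the update becomes
\begin{equation}
\mu_{g,Q}(y|x)=\frac{Q(y)\exp\sum_t g_{y_t}(x_t)}{\sum_{u}Q(u)\exp\sum_t g_{u_t}(x_t)}.
\label{eqn:update}
\end{equation}
Hybrid speech recognizers use a classifier in exactly this way \cite{Bourlard}. The update is optimal if the recovered likelihoods are correct. Otherwise their errors can accumulate along the sequence, and in practice the model is retrained with the new prior in place \cite{Vesely}.

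Existing guarantees for imperfect models mostly concern one example at a time. Calibration justifies the update for new class frequencies \cite{Garg}. Decision calibration handles single-example problems with a bounded number of actions, using polynomially many samples \cite{Zhao}. An omnipredictor competes with a family of models under many losses at once \cite{Omni}. For $k$ classes, the construction in \cite{HTY} uses about $\varepsilon^{-(k+1)}$ samples, and for Lipschitz losses an exponential dependence on $k$ is necessary \cite{MultiOmni}. Closer to our setting, \cite{MPV} uses multicalibration to characterize when two product distributions can be distinguished. These results do not cover Eqn.~\ref{eqn:update}, which has $k^n$ hypotheses and an arbitrary prior over them. In fact, one model can beat another for all class frequencies and still lose badly under a dependent prior (Sect.~\ref{sec:example}).

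We show that retraining can nevertheless be avoided for all joint priors at once, with no stationarity or mixing assumption and with a sample size independent of $n$. To our knowledge this is the first such guarantee that is polynomial in the number of classes. Following the outcome indistinguishability method \cite{OI,LossOI}, we build a surrogate world in which the learned likelihoods are exact. For large $n$ the real and surrogate sequences may be easy to tell apart, so the main work is to show that Bayes' Rule performs about equally well in both. We then determine the computational cost of training only once.

\section{Approach}

Let $[k]$ be the set of $k\ge2$ classes, with unknown class-conditional laws $P_1,\dots,P_k$ on a feature space $\X$. A \emph{score} is a map $g:\X\to\mathbb{R}^k$. We are given a family $\F$ of scores with values in $[0,B]^k$. Since the scale of the likelihoods cancels, $B$ simply bounds the log-likelihood ratios of the models. Nothing is assumed about the $P_a$, and we make the usual measurability assumptions on $\F$. Logarithms are natural, $|\cdot|$ is the Euclidean norm on vectors, and $e_a$ is the $a$th basis vector.

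The learner receives $m$ independent examples from each class and outputs one score $\ell$, which need not belong to $\F$. Later, labels $Y\sim Q$ are drawn from an arbitrary law on $[k]^n$, and features $X_t\sim P_{Y_t}$ are drawn independently given $Y$. A score $g$ used with a prior $Q'$ has log loss per label
\begin{equation}
\Ls_Q(g,Q')=-\tfrac1n\,\E\log\mu_{g,Q'}(Y|X).
\end{equation}
Retraining with unlimited data could choose both $g\in\F$ and $Q'$ to minimize this loss. \emph{Can one score, fixed before $n$ and $Q$ are known, always do as well?}

To measure the size of $\F$, define a \emph{test of order $r$} for a score $g$ to be a set
\begin{equation}
\Big\{x:\ \max_{u\in[k]^r}\big[b_u+g_{u_1}(x)+\dots+g_{u_r}(x)\big]>0\Big\},\qquad b_u\in[-\infty,\infty).
\label{eqn:test}
\end{equation}
A test of order 1 asks whether some class score exceeds its threshold. It is also a test of every order $r$, using only the constant tuples $u$. There are at most $M_r=\binom{k+r-1}{r}$ distinct sums in Eqn.~\ref{eqn:test}. The tests of one score are therefore preimages of complements of orthants in $\mathbb{R}^{M_r}$, and have VC dimension at most $M_r$.

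Let $D_r$ be $M_r$ plus the VC dimension of all order-$r$ tests of members of $\F$. For finite $\F$ we have $D_r=O(M_r+\log|\F|)$, and in particular $D_1=O(k+\log|\F|)$. For linear models and ReLU networks, $D_r$ is polynomial in $M_r$ and the size of the model \cite{GJ}.

We allow the user to apply an inexact prior $\hat Q$, and write $\kappa=\KL(Q\|\hat Q)/n$.

\begin{theorem}\label{thm:log}
Let $\varepsilon,\delta\in(0,1)$. From $m=\tilde O\big(k^3D_1(1+B)^4\varepsilon^{-4}\big)$ examples per class, one can learn a score $\ell$ such that, with probability at least $1-\delta$, simultaneously for all $n$, $Q$ and $\hat Q$,
\begin{equation}
\Ls_Q(\ell,\hat Q)\ \le\ \inf_{g\in\F,\,Q'}\Ls_Q(g,Q')+\varepsilon+\kappa .
\end{equation}
Here $\tilde O$ hides factors polylogarithmic in $k$, $B$, $1/\varepsilon$ and $1/\delta$.
\end{theorem}

For the \emph{error rate}, meaning the expected fraction of wrong labels, no finite sample gives such a guarantee (Proposition~\ref{prop:hints}). A very small amount of side information removes the obstruction. A \emph{hint of level $s$} is
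\begin{equation}
Z_t=s\,e_{Y_t}+\sqrt{s}\,G_t,\qquad t=1,\dots,n,
\end{equation}
with independent standard Gaussian vectors $G_t\in\mathbb{R}^k$. Bayes' Rule includes it by adding $Z_{t,a}$ to $g_a(X_t)$, and we denote the resulting posterior by $\mu_{g,Q'}(\cdot|X,Z)$. We draw $s$ uniformly from $[0,S]$, where $S=\varepsilon^2/(8\log k)$. Such hints can be generated by checking each label with probability at most $\varepsilon$ (Sect.~\ref{sec:procedure}).

The \emph{adapted classifier} is the Monte Carlo form of per-example MAP. It draws $R$ independent sequences from $\mu_{\ell,\hat Q}(\cdot|X,Z)$ and outputs a most frequent label at each position. A \emph{competitor} knows $Q$, $s$ and the $P_a$. It picks any $g\in\F$ and any $Q'$, draws $R$ independent sequences from $\mu_{g,Q'}(\cdot|X,Z)$ or from $\mu_{g,Q'}(\cdot|X)$, and outputs an arbitrary function of the draws and $Z$.

\begin{theorem}\label{thm:map}
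Let $\varepsilon,\delta\in(0,1)$ and let $R\ge 8/\varepsilon^2$ be an integer. From a number of examples polynomial in $k,D_R,R,B,1/\varepsilon$ and $\log(1/\delta)$, one can learn a score $\ell$ such that the following holds with probability at least $1-\delta$. For all $n$, $Q$ and $\hat Q$, the error rate of the adapted classifier exceeds that of every competitor by at most $\varepsilon+2\kappa/(\varepsilon S)$.
\end{theorem}

The competitors include exact per-example MAP up to near ties. Indeed, the label frequencies in $R$ draws have mean squared distance at most $1/R$ from the marginal posterior. If the true label leads that posterior by $\eta$, it therefore wins the vote with probability at least $1-2/(R\eta^2)$.

The user also need not know the new prior. There is a single sequence of priors $\hat Q$ for which $\kappa\to0$ as $n\to\infty$ under every stationary label process \cite{Ryabko}. One fixed procedure thus asymptotically matches retraining, up to $\varepsilon$, for all such processes.

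\subsection{Proof of a surrogate with exact likelihoods}

The first step is the boosting argument of \cite{TTV,HKRR}, applied to our tests.

\begin{lemma}\label{lem:surrogate}
Let $r\ge1$ and $\gamma\in(0,1)$. From $O\big(k^3\gamma^{-4}(D_r+\log\frac{k}{\gamma\delta})\big)$ examples per class, one can learn a score $\ell$ with coordinates in $[\log\gamma,\log 2k]$ that has the following property with probability at least $1-\delta$. For $\nu=\frac1k\sum_aP_a$ and some $c_a\in[1,1+2\gamma]$, the measures $\tilde P_a=e^{\ell_a}\nu/c_a$ are probability laws, and
\begin{equation}
|P_a(A)-\tilde P_a(A)|\le4\gamma
\label{eqn:pass}
\end{equation}
for every class $a$ and every order-$r$ test $A$ of a score in $\F\cup\{\ell\}$.
\end{lemma}

\begin{proof}
Maintain functions $L_a:\X\to[0,k]$, initially zero, and put
\begin{equation}
\ell_a=\log(L_a+\gamma),\qquad d_a(A)=P_a(A)-\int_AL_a\,d\nu .
\end{equation}
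In each round take $m_0=O\big(k\gamma^{-2}(D_r+\log\frac{k}{\gamma\delta})\big)$ fresh examples per class. Estimate $P_a(A)$ from class $a$, and the integral from all $km_0$ examples. The current tests have VC dimension $O(D_r)$ and the weights $L_a$ are at most $k$. By the VC inequality, all estimates of $d_a(A)$ in the first $4k^2/\gamma^2+1$ rounds are accurate to $\gamma/4$, with probability at least $1-\delta$.

If no estimate exceeds $3\gamma/4$ in absolute value, stop. Otherwise take an offending pair $(a,A)$, add $\pm\frac\gamma2\one_A$ to $L_a$ with the sign of the estimate, and clip to $[0,k]$.

Let $L_a^*=dP_a/d\nu\in[0,k]$. The potential $\sum_a\int(L_a-L_a^*)^2d\nu$ is initially at most $k^2$. An update has $|d_a(A)|\ge\gamma/2$ with the correct sign, and clipping cannot increase the potential. Each update therefore lowers it by at least $\gamma^2/2-\gamma^2/4$, so there are at most $4k^2/\gamma^2$ updates.

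At the end, $|d_a(A)|\le\gamma$ for all tests. Since $\X$ is a test, $c_a=\int e^{\ell_a}d\nu$ lies in $[1,1+2\gamma]$. Both $P_a(A)$ and $\tilde P_a(A)$ are then within $2\gamma$ of $\int_Ae^{\ell_a}d\nu$. \qed
\end{proof}

From now on assume the conclusion of Lemma~\ref{lem:surrogate}, and put
\begin{equation}
\Lambda=\max\{B,\log(2k/\gamma)\}\ge1.
\end{equation}
In the \emph{surrogate world}, $Y\sim Q$ as before but the features follow the laws $\tilde P_a$. Tildes denote expectations and losses in this world.

\subsection{Proof of the log loss guarantee}

We replace real features by surrogate features one at a time, as in the Lindeberg method for free energies \cite{KM}. However complicated the prior is, it acts on a single position only through the thresholds $b_u$ in Eqn.~\ref{eqn:test}.

\begin{lemma}\label{lem:transfer}
Let $g\in\F\cup\{\ell\}$ and suppose Eqn.~\ref{eqn:pass} holds for its tests of order $r$. For nonnegative weights $w$, not all zero, let
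\begin{equation}
\Phi(x)=\log\sum_{u^1,\dots,u^r\in[k]^n}w(u^1,\dots,u^r)\exp\sum_{t=1}^n\sum_{j=1}^r g_{u^j_t}(x_t).
\end{equation}
For every fixed label sequence $y$, the expectations of $\Phi$ under $\prod_tP_{y_t}$ and $\prod_t\tilde P_{y_t}$ differ by at most $4\gamma r\Lambda n$.
\end{lemma}

\begin{proof}
Fix all features except $x_t$. As a function of that feature, $\Phi$ has the form $\log\sum_{u\in[k]^r}\exp(b_u+g_u(x_t))$, where $g_u=g_{u_1}+\dots+g_{u_r}$. With independent standard Gumbel variables $\xi_u$, centered to have mean zero,
\begin{equation}
\log\sum_{u}e^{b_u+g_u(x_t)}=\E_\xi\max_u\,[b_u+\xi_u+g_u(x_t)].
\end{equation}
For fixed $\xi$, the maximum ranges over an interval of length at most $r\Lambda$, and each of its strict superlevel sets is a test. Integrating Eqn.~\ref{eqn:pass} over the levels shows that replacing $P_{y_t}$ by $\tilde P_{y_t}$ changes its expectation by at most $4\gamma r\Lambda$. Now average over $\xi$ and the other features, and sum over $t$. \qed
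\end{proof}

To prove Theorem~\ref{thm:log}, take $r=1$. When $Q'(y)>0$, the function $-\log\mu_{g,Q'}(y|x)$ is a difference of two functions of the form $\Phi$, one of which has its weight concentrated on $y$. Hence for $g\in\F\cup\{\ell\}$, the two losses are either both infinite or satisfy
\begin{equation}
|\Ls_Q(g,Q')-\tilde\Ls_Q(g,Q')|\le8\gamma\Lambda .
\label{eqn:loss-transfer}
\end{equation}
This also holds with hints, since we can condition on $Z$ and absorb it into $w$.

Let $h(s)$ be the conditional entropy of $Y$ given the features and a hint of level $s$ in the surrogate world, divided by $n$. No posterior has surrogate log loss below $h(s)$ at that level.

In the surrogate world, $\mu_{\ell,\hat Q}$ is the exact posterior for the prior $\hat Q^c(y)\propto\hat Q(y)\prod_tc_{y_t}$, and $\KL(Q\|\hat Q^c)\le n(\kappa+2\gamma)$. By the chain rule, the expected divergence between two posteriors with the same likelihoods is at most the divergence between their priors. Therefore
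\begin{equation}
\Ls_Q(\ell,\hat Q)\le h(0)+\kappa+2\gamma+8\gamma\Lambda .
\label{eqn:upper}
\end{equation}
On the other hand, Eqn.~\ref{eqn:loss-transfer} gives $\Ls_Q(g,Q')\ge h(0)-8\gamma\Lambda$ for all $g\in\F$ and all $Q'$. Choosing $\gamma$ so that $18\gamma\Lambda=\varepsilon$ proves Theorem~\ref{thm:log}. \qed

\subsection{Proof of the classification guarantee}

The replacement argument does not apply to error rates, because changing one feature can change all $n$ decisions. We instead show that what posterior draws achieve in the real world can be achieved in the surrogate world with a little advice about $Y$. Hints make such advice almost useless. The use of weak side information to stabilize a posterior follows \cite{Montanari}.

We need the identity for mismatched Gaussian estimation \cite{Verdu}. Let $\mu_0$ be any law on $[k]^n$, fix $y$ with $\mu_0(y)>0$, and let $\mu_s$ be the update of $\mu_0$ by a level-$s$ hint generated from $y$. If $q_t$ are the marginals of $\mu_s$, then
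\begin{equation}
\frac{d}{ds}\,\E[-\log\mu_s(y)]=-\frac12\sum_t\E|e_{y_t}-q_t|^2 .
\label{eqn:immse}
\end{equation}
To check this, regard $-\log\mu_s(y)$ as a function of $Z$. Its gradient in $Z_t$ is $q_t-e_{y_t}$ and its Laplacian in $Z_t$ is $1-|q_t|^2$. The heat equation with drift $e_{y_t}$ gives the derivative $\sum_t\E[q_t(y_t)-1+\frac12(1-|q_t|^2)]$, as claimed.

In the surrogate world at level $s$, write $O=(X,Z)$ and define
\begin{equation}
p_t=\tilde\E[e_{Y_t}|O],\qquad v(s)=\frac1n\sum_t\tilde\E|e_{Y_t}-p_t|^2=\frac1n\sum_t\tilde\E\big(1-|p_t|^2\big).
\end{equation}
Two independent hints of levels $s$ and $\sigma$ carry the same information as their sum, which is a hint of level $s+\sigma$. Thus $v$ is nonincreasing, with values in $[0,1]$. Fix $\sigma>0$ and put $\Delta(s)=v(s)-v(s+\sigma)$.

\begin{lemma}\label{lem:advice}
Let $U$ be any finite-valued random variable jointly distributed with $(Y,O)$ in the surrogate world, and let $p_t^U=\tilde\E[e_{Y_t}|O,U]$. Then
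\begin{equation}
\frac1n\sum_t\tilde\E|p^U_t-p_t|^2\le\Delta(s)+\frac{2\,I(Y;U|O)}{n\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
Let $v_U=\frac1n\sum_t\tilde\E|e_{Y_t}-p_t^U|^2$. By orthogonality, the left side equals $v(s)-v_U$. Let $Z'$ be a fresh hint of level $\sigma$. Integrate Eqn.~\ref{eqn:immse} over $[0,\sigma]$, taking for $\mu_0$ the conditional law of $Y$ given $O$, and then given $(O,U)$. Since more information cannot increase the minimum mean squared error,
\begin{equation}
I(Y;Z'|O)\ge\tfrac12n\sigma\,v(s+\sigma),\qquad I(Y;Z'|O,U)\le\tfrac12n\sigma\,v_U .
\end{equation}
The claim follows from $I(Y;Z'|O)\le I(Y;U|O)+I(Y;Z'|O,U)$. \qed
\end{proof}

Now use Lemma~\ref{lem:surrogate} with $r=R$, and set
\begin{equation}
c=8\gamma R\Lambda,\qquad \rho(s)=\sqrt{\Delta(s)}+\sqrt{2c/\sigma}.
\end{equation}

\begin{lemma}\label{lem:compare}
Let $g\in\F\cup\{\ell\}$, and let $U$ consist of $R$ independent draws from $\mu_{g,Q'}$, with or without hints. Let $\Gamma\subset\mathbb{R}^k$ be a finite set whose members are each within distance $K>0$ of a constant vector. If $\psi_t\in\Gamma$ are functions of $(U,Z)$, then in the real world
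\begin{equation}
\frac1n\sum_t\E\,\psi_t(Y_t)\ \le\ \frac1n\sum_t\tilde\E\max_{\psi\in\Gamma}\langle\psi,p_t\rangle+K\rho(s).
\label{eqn:compare}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi=\sum_t\psi_t(Y_t)$, and let $\mu^R$ be the law of the $R$ draws given $O$. For $\lambda>0$ put $J=\log\E_{U\sim\mu^R}\,e^{\lambda\Psi}$. For fixed $Y$ and $Z$, $J$ is a difference of two functions covered by Lemma~\ref{lem:transfer}, with the factor $e^{\lambda\Psi}$ absorbed into the weights of the first. Together with Jensen's inequality, this gives
\begin{equation}
\lambda\,\E\Psi\le\E J\le\tilde\E J+cn .
\label{eqn:tilt}
\end{equation}

In the surrogate world, draw $U$ instead from the tilted law $\omega=e^{\lambda\Psi-J}\mu^R$, which depends on $Y$. This is the advice. Write $I=I(Y;U|O)$. Because $\mu^R$ depends only on $O$, we have $\tilde\E\,\KL(\omega\|\mu^R)\ge I$, and so
\begin{equation}
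\tilde\E J=\lambda\,\tilde\E\Psi-\tilde\E\,\KL(\omega\|\mu^R)\le\lambda\,\tilde\E\Psi-I .
\end{equation}

Let $T$ denote the first term on the right of Eqn.~\ref{eqn:compare}. Each $\psi_t$ is a function of $(O,U)$, and $p_t^U-p_t$ is orthogonal to constant vectors. Cauchy--Schwarz and Lemma~\ref{lem:advice} yield
\begin{equation}
\tilde\E\Psi=\sum_t\tilde\E\langle\psi_t,p_t^U\rangle\le nT+nK\sqrt{\Delta(s)}+K\sqrt{2nI/\sigma}.
\end{equation}
Finally, $\lambda K\sqrt{2nI/\sigma}-I\le\lambda^2K^2n/(2\sigma)$. Substituting into Eqn.~\ref{eqn:tilt},
\begin{equation}
\frac{\E\Psi}{n}\le T+K\sqrt{\Delta(s)}+\frac{\lambda K^2}{2\sigma}+\frac c\lambda ,
\end{equation}
and $\lambda=\sqrt{2\sigma c}/K$ proves the lemma. \qed
\end{proof}

We now prove Theorem~\ref{thm:map}, and may assume $\kappa<\infty$. Let $A(s)=\frac1n\sum_t\tilde\E\max_ap_t(a)$ be the Bayes accuracy in the surrogate world.

\paragraph{The competitor.} Apply Lemma~\ref{lem:compare} with $\Gamma=\{e_1,\dots,e_k\}$, $K=1$, and $\psi_t$ the basis vector of the competitor's output at position $t$. Its real accuracy at level $s$ is at most
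\begin{equation}
A(s)+\rho(s).
\label{eqn:competitor}
\end{equation}

\paragraph{The adapted classifier.} For a frequency vector $\bar q$ of $R$ labels with winner $\hat a$, define
\begin{equation}
\psi(a)=-\one\{a=\hat a\}-\varepsilon^{-1}|e_a-\bar q|^2 .
\end{equation}
Let $\Gamma$ be the set of these vectors. Up to a constant vector, $\psi=-e_{\hat a}+2\bar q/\varepsilon$, so we may take $K=3/\varepsilon$. For any probability vector $p$,
\begin{equation}
\max_ap(a)-p(\hat a)\le\sqrt2\,|p-\bar q|\le\frac\varepsilon2+\frac{|p-\bar q|^2}{\varepsilon}.
\end{equation}
Since $\sum_ap(a)|e_a-\bar q|^2=1-|p|^2+|p-\bar q|^2$, it follows that
\begin{equation}
\langle\psi,p\rangle\le-\max_ap(a)+\frac\varepsilon2-\frac{1-|p|^2}{\varepsilon}.
\end{equation}

Let $q_t$ be the marginals of $\mu_{\ell,\hat Q}(\cdot|X,Z)$, and let $\beta(s)=\frac1n\sum_t\E|e_{Y_t}-q_t|^2$ be their squared error in the real world. The frequencies $\bar q_t$ have squared error at most $\beta(s)+1/R$. Lemma~\ref{lem:compare} with $g=\ell$ now shows that the real accuracy of the adapted classifier is at least
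\begin{equation}
A(s)-\frac\varepsilon2-\frac{\beta(s)-v(s)+1/R+3\rho(s)}{\varepsilon}.
\end{equation}
Comparing with Eqn.~\ref{eqn:competitor}, its excess error rate at level $s$ is at most
\begin{equation}
\frac\varepsilon2+\frac{\beta(s)-v(s)+1/R+4\rho(s)}{\varepsilon}.
\label{eqn:excess}
\end{equation}

\paragraph{Averaging over the level.} By Eqn.~\ref{eqn:immse}, $\frac12\int_0^Sv=h(0)-h(S)$. Likewise, $\frac12\int_0^S\beta$ is the decrease in the real log loss of $(\ell,\hat Q)$ from level $0$ to level $S$. That loss is bounded above at level $0$ by Eqn.~\ref{eqn:upper}, and is at least $h(S)-8\gamma\Lambda$ at level $S$ by Eqn.~\ref{eqn:loss-transfer}. As $R\ge8$,
\begin{equation}
\frac1S\int_0^S(\beta-v)\,ds\le\frac{2\kappa+36\gamma\Lambda}{S}\le\frac{2\kappa+c}{S}.
\end{equation}
Also $\int_0^S\Delta=\int_0^\sigma v-\int_S^{S+\sigma}v\le\sigma$. With $\sigma=\sqrt{2cS}$, Jensen's inequality gives
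\begin{equation}
\frac1S\int_0^S\rho\,ds\le\sqrt{\sigma/S}+\sqrt{2c/\sigma}=2(2c/S)^{1/4}.
\end{equation}
Choose $\gamma$ so that $c\le2^{-25}S\varepsilon^8$, which needs only polynomially large $1/\gamma$. Then each of $c/S$, $1/R$ and $8(2c/S)^{1/4}$ is at most $\varepsilon^2/8$. The average of Eqn.~\ref{eqn:excess} is thus at most $\varepsilon+2\kappa/(\varepsilon S)$, which proves Theorem~\ref{thm:map}. \qed

\subsection{Relationship to Agnostic Learning}

Lemma~\ref{lem:surrogate} requires a search for a violated test. Related searches, which audit multi-class calibration, were connected to agnostic learning in \cite{GHR}. We show that the cost of our search is unavoidable for \emph{any} method of training once.

An \emph{agnostic learner for disjunctions} receives samples from an arbitrary law on $\{0,1\}^N\times\{\pm1\}$, and outputs any classifier whose error is within $\varepsilon$ of that of the best disjunction \cite{KSS}. Below, $\F$ is an explicit list of circuits. A learner for $\ell$ is \emph{efficient} if it succeeds with probability $0.9$ and outputs a circuit, in time polynomial in $k$, $B$, $1/\varepsilon$ and the size of the list. Real numbers are kept to polynomially many bits.

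\begin{theorem}\label{thm:time}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] An efficient learner attains the loss guarantee of Theorem~\ref{thm:log}.
\item[(b)] For $|\F|=2$, an efficient learner attains $\Ls_q(\ell,q)\le\min_{g\in\F}\Ls_q(g,q)+\varepsilon$ simultaneously for all priors $q$ on a single label.
\item[(c)] Disjunctions are agnostically learnable in time polynomial in $N$ and $1/\varepsilon$.
\end{enumerate}
\end{theorem}

Thus, up to polynomial time, arbitrary dependent priors are no harder than new class frequencies. Even choosing between two models, which is easy once the prior is known, is hard to do in advance: statement (c) would imply efficient learning of DNF formulas \cite{KSS}, which is impossible under an assumption on refuting random SAT formulas \cite{DS}.

\begin{proof}
Clearly (a) implies (b).

\emph{(c) implies (a).} In Lemma~\ref{lem:surrogate}, use the order-1 tests of the scores rounded down to multiples of $\gamma$. Rounding changes each log loss by at most $\gamma$, so the proof of Theorem~\ref{thm:log} goes through with $\gamma$ reduced by a constant factor. A test of a rounded score $g$ is a disjunction of the $N=O(k\Lambda/\gamma)$ bits $\one\{g_a(x)\ge j\gamma\}$.

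For a class $a$, generate $(X,W)$ with $W\in\{\pm1\}$ as follows. With probability $\frac12$, take $X\sim P_a$ and give $W$ mean $1/k$. Otherwise take $X\sim\nu$ and give $W$ mean $-L_a(X)/k$. Predicting $+1$ exactly on a set $A$ then has error $\Pr(W=1)-d_a(A)/(2k)$. An agnostic learner with excess error $\gamma/(16k)$ therefore finds a set whose discrepancy is at least that of every test of $g$, minus $\gamma/8$.

Do this for every score, class and sign, with repetitions to reduce the failure probability. Estimate the discrepancies of the resulting sets to accuracy $\gamma/8$. If one estimate exceeds $3\gamma/4$ in absolute value, update on that set, since the potential argument applies to arbitrary sets. Otherwise all tests have $|d_a(A)|\le\gamma$, and we stop.

\emph{(b) implies (c).} We use the following result of \cite{KL}. A Boolean class is agnostically learnable in polynomial time if, for every law of $V\in\{0,1\}^N$, an algorithm polynomial in $N$ and $1/\alpha$ distinguishes two cases from samples $(V,W)$ with probability $2/3$. In the \emph{null case}, $W$ is a uniform sign independent of $V$. In the \emph{correlated case}, $W$ has correlation at least $\alpha$ with a $\pm1$-valued member of the class.

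Append the negated bits and a constant zero bit to $V$, and let $N$ be the new length. A disjunction is then $1-2\cdot\one\{V_J=0\}$ for a nonempty set $J$, and the constant $1$ is itself an indicator $\one\{V_J=0\}$. After dividing $\alpha$ by 3 and trying both $W$ and $-W$, it suffices to detect
\begin{equation}
\E\big[W\,\one\{V_J=0\}\big]\ge\alpha\quad\text{for some nonempty }J.
\label{eqn:planted}
\end{equation}

Put $\eta=\alpha/(8N)$, $\tau=\eta^2$ and $\theta=\eta\alpha$. There are $k=N+1$ classes $0,\dots,N$, and features are pairs $(v,w)$. Define likelihoods by $f_0=\frac12$ and, for $j\ge1$,
\begin{equation}
f_j(v,+1)=\begin{cases}\tau,&v_j=0,\\ \frac12,&v_j=1,\end{cases}\qquad f_j(v,-1)=1-f_j(v,+1).
\end{equation}
An example of class $0$ is a sample $(V,W)$. An example of class $j$ is a sample $V$ with a new sign drawn from $f_j(V,\cdot)$. Let $f'$ be $f$ with $f_0$ multiplied by $e^{-\theta}$. Run the learner in (b) on $\F=\{\log f,\log f'\}$, shifted into $[0,B]^k$ with $B=O(\log(1/\eta))$.

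Let $\zeta(x)$ be the $L_1$ distance between the posteriors of $\ell$ and $f$ under equal priors. Let $\bar\zeta$ be its mean under the reference law in which $V$ is paired with a uniform sign. We can estimate $\bar\zeta$ by sampling.

In the null case, $f$ is exact and class $0$ has the reference law. The guarantee for equal priors and Pinsker's inequality give $\bar\zeta\le\sqrt{2k\varepsilon}$.

Now suppose Eqn.~\ref{eqn:planted} holds. Let $q$ give mass $\eta$ to class $0$ and spread the rest evenly over $J$. Let $\phi(v,w)$ be the posterior of class $0$ under $f$ and $q$. Then $\phi(v,-1)\le\eta$ always. Moreover, $\phi(v,+1)\ge1-2\eta$ if $v_J=0$, and $\phi(v,+1)\le2\eta N$ otherwise. Hence $\phi(v,+1)-\phi(v,-1)$ is within $\alpha/2$ of $\one\{v_J=0\}$. If class $0$ had uniform signs, the mean of $\phi$ under the prior $q$ would be $\eta$. Its actual mean therefore satisfies
\begin{equation}
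\E\phi-\eta=\tfrac\eta2\,\E\big[W(\phi(V,+1)-\phi(V,-1))\big]\ge\theta/4 .
\end{equation}
By Hoeffding's lemma,
\begin{equation}
\Ls_q(\log f',q)-\Ls_q(\log f,q)=\theta\eta+\E\log(1-\phi+\phi e^{-\theta})\le-\frac{\theta^2}{4}+\frac{\theta^2}8 .
\end{equation}
For $\varepsilon\le\theta^2/16$, the score $\ell$ must thus beat $f$ under $q$ by at least $\theta^2/16$.

We bound this gain pointwise in terms of $z=k\zeta(x)/\tau$. Under equal priors, every posterior of $f$ is at least $\tau/k$, so the ratio of each posterior of $\ell$ to that of $f$ is in $[1-z,1+z]$. If $z\le\frac12$, the gain under $q$ is at most $\log\frac{1+z}{1-z}\le4z$. If $z>\frac12$, it is at most the loss of $f$, which is at most $\log\frac1{\eta\tau}=3\log\frac1\eta$. In both cases it is at most $6z\log\frac1\eta$. Every class has density at most 2 relative to the reference law, so
\begin{equation}
\bar\zeta\ge\frac{\theta^2\tau}{192\,k\log(1/\eta)}.
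\end{equation}
This is inverse polynomial in $N/\alpha$. Choosing $\varepsilon$ so that $\sqrt{2k\varepsilon}$ is at most half of it, we distinguish the two cases in polynomial time. \qed
\end{proof}

Disjunctions are agnostically learnable in time $2^{\tilde O(N^{1/3}\log(1/\varepsilon))}$ \cite{DKR}. The first reduction therefore gives, unconditionally, the loss guarantee of Theorem~\ref{thm:log} with time and sample size $2^{\tilde O(k^{1/3})}$ for fixed $B$ and $\varepsilon$, up to a polynomial in the size of the list.

\subsection{Posterior Updating Procedure}\label{sec:procedure}

Training consists of running the loop in Lemma~\ref{lem:surrogate} once, with $r=1$ for log loss or $r=R$ for error rates. The data can then be discarded. When a new prior $\hat Q$ is supplied, Eqn.~\ref{eqn:update} with the score $\ell$ gives the updated posterior. For classification, we draw $s$, add the hints to the scores, and take a vote among $R$ posterior draws.

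To generate the hints, let $\varphi_a$ be the density of $Z_t/\sqrt s$ when $Y_t=a$, and let $\varphi_*=\min_a\varphi_a$. For a standard Gaussian vector $G$ and $s\le S$, Jensen's inequality gives
\begin{equation}
\int\varphi_*=\E\exp\Big(\sqrt s\min_aG_a-\frac s2\Big)\ge\exp\Big(-\sqrt{2s\log k}-\frac s2\Big)\ge1-\varepsilon .
\end{equation}
With probability $\int\varphi_*$, sample from the density proportional to $\varphi_*$, which needs no label. Otherwise check the label $a$ and sample from the density proportional to $\varphi_a-\varphi_*$. Multiplying by $\sqrt s$ produces exactly the required hint.

\section{Example}\label{sec:example}

Two small cases show why the guarantees take their present form. First, let there be two classes and let the feature equal the label. One model $g^0$ ignores the feature. Another model $g^1$ has likelihood ratio (class 2 to class 1) equal to $3/2$ at $x=1$ and $4$ at $x=2$. For a single label with prior probability $q$ on class 2,
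\begin{align}
\Ls_q(g^1,q)-\Ls_q(g^0,q)&=(1-q)\log\Big(1+\frac q2\Big)+q\log\Big(1-\frac{3(1-q)}4\Big)\notag\\
&\le-\frac{q(1-q)}4 .
\end{align}
So $g^1$ is better for every $q\in(0,1)$, for instance by $0.107$ at $q=0.2$.

Now let the class persist, so that $Q$ is uniform on the two constant sequences. The loss of $g^0$ is $(\log2)/n$, which tends to zero. On the sequence of class 1, the model $g^1$ gains a factor $3/2$ toward the wrong class at every step, and its loss is at least $\frac12\log\frac32>0.2$ for every $n$. Being the better model for all class frequencies does not protect against dependent priors.

The same prior shows that Theorem~\ref{thm:map} needs side information.

\begin{proposition}\label{prop:hints}
There is a family of two scores on two classes with the following property. For every sample size $m$ and every learning and classification rule without hints, there are $P_1,P_2,n$ and $Q$ for which the rule, even knowing $Q$, has expected error rate at least $0.45$, while one posterior draw from a member of the family has error rate at most $0.01$.
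\end{proposition}

\begin{proof}
Let $\X=\{1,2\}$, $g^+_a(x)=\one\{a=x\}$ and $g^-_a(x)=\one\{a\ne x\}$. Under the laws $P^\pm$, the feature equals the label with probability $\frac12\pm\theta$, where $\theta=1/(40m)$. Let $Q$ be uniform on the constant sequences. By the law of large numbers, the posterior of $g^\pm$ under $P^\pm$ concentrates on the true sequence as $n\to\infty$.

The test data under $P^-$ have the law of the test data under $P^+$ with all labels flipped. For any fixed training set, the two error rates of the rule therefore sum to 1. The two laws of the training set are within total variation distance $4m\theta=0.1$. Hence the two expected error rates sum to at least $0.9$. \qed
\end{proof}

\section{Summary}

We proved that a single likelihood model, learned from polynomially many independent examples, can replace retraining under every joint prior on the labels when performance is measured by log loss. For error rates the same holds once a small fraction of labels is checked, and it fails without side information. The computational cost of the log loss guarantee is that of agnostically learning disjunctions, already for two candidate models and ordinary class priors.

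The results assume that features are independent given the labels and that the sequence is classified as a batch. They do not address the cost of inference under the new prior, and we have not optimized the polynomial exponents. For the families discussed above and $R=\lceil8/\varepsilon^2\rceil$, the sample size in Theorem~\ref{thm:map} is polynomial in $k$ for fixed $\varepsilon$ and in $1/\varepsilon$ for fixed $k$. Whether one can compete with the voting rule at a cost polynomial in both remains open.

\begin{thebibliography}{99}

\bibitem{Bourlard}
Bourlard, H., Morgan, N.: Connectionist Speech Recognition: A Hybrid Approach. Kluwer (1994)

\bibitem{DS}
Daniely, A., Shalev-Shwartz, S.: Complexity theoretic limitations on learning DNF's. In: COLT (2016)

\bibitem{Davis}
Davis, J.: Posterior adaptation with new priors. arXiv:2007.01386 (2020)

\bibitem{DKR}
Diakonikolas, I., Kane, D.M., Ren, L.: Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244 (2025)

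\bibitem{OI}
Dwork, C., Kim, M.P., Reingold, O., Rothblum, G.N., Yona, G.: Outcome indistinguishability. In: STOC (2021)

\bibitem{Garg}
Garg, S., Wu, Y., Balakrishnan, S., Lipton, Z.C.: A unified view of label shift estimation. In: NeurIPS (2020)

\bibitem{GJ}
Goldberg, P.W., Jerrum, M.R.: Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning \textbf{18}, 131--148 (1995)

\bibitem{LossOI}
Gopalan, P., Hu, L., Kim, M.P., Reingold, O., Wieder, U.: Loss minimization through the lens of outcome indistinguishability. In: ITCS (2023)

\bibitem{GHR}
Gopalan, P., Hu, L., Rothblum, G.N.: On computationally efficient multi-class calibration. In: COLT (2024)

\bibitem{Omni}
Gopalan, P., Kalai, A.T., Reingold, O., Sharan, V., Wieder, U.: Omnipredictors. In: ITCS (2022)

\bibitem{HKRR}
H\'ebert-Johnson, \'U., Kim, M.P., Reingold, O., Rothblum, G.N.: Multicalibration: Calibration for the (computationally-identifiable) masses. In: ICML (2018)

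\bibitem{HTY}
Hu, L., Tian, K., Yang, C.: Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577 (2026)

\bibitem{KSS}
Kearns, M.J., Schapire, R.E., Sellie, L.M.: Toward efficient agnostic learning. Machine Learning \textbf{17}, 115--141 (1994)

\bibitem{KM}
Korada, S.B., Montanari, A.: Applications of the Lindeberg principle in communications and statistical learning. IEEE Trans. Information Theory \textbf{57}(4) (2011)

\bibitem{KL}
Kothari, P.K., Livni, R.: Improper learning by refuting. In: ITCS (2018)

\bibitem{MPV}
Marcussen, C., Putterman, A., Vadhan, S.: Characterizing the distinguishability of product distributions through multicalibration. In: CCC (2025)

\bibitem{Montanari}
Montanari, A.: Estimating random variables from random sparse observations. European Trans. Telecommunications \textbf{19}(4) (2008)

\bibitem{Ryabko}
Ryabko, B.: Twice-universal coding. Problems of Information Transmission \textbf{20}(3) (1984)

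\bibitem{Saerens}
Saerens, M., Latinne, P., Decaestecker, C.: Adjusting the outputs of a classifier to new a priori probabilities: A simple procedure. Neural Computation \textbf{14}(1), 21--41 (2002)

\bibitem{MultiOmni}
The sample complexity of multi-class omniprediction. arXiv:2612.32399 (2026)

\bibitem{TTV}
Trevisan, L., Tulsiani, M., Vadhan, S.: Regularity, boosting, and efficiently simulating every high-entropy distribution. In: CCC (2009)

\bibitem{Verdu}
Verd\'u, S.: Mismatched estimation and relative entropy. IEEE Trans. Information Theory \textbf{56}(8) (2010)

\bibitem{Vesely}
Vesel\'y, K., Ghoshal, A., Burget, L., Povey, D.: Sequence-discriminative training of deep neural networks. In: Interspeech (2013)

\bibitem{Zhao}
Zhao, S., Kim, M.P., Sahoo, R., Ma, T., Ermon, S.: Calibrating predictions to decisions: A novel approach to multi-class calibration. In: NeurIPS (2021)

\end{thebibliography}

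\end{document}
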